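# Full-Gradient Matérn-5/2 Inference in Nearly Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Gaussian process (GP) on $m$ function values requires a factorization of cost $O(m^3)$. When gradients in $d$ dimensions are also observed, structured direct methods cost $O(dm^2+m^6)$. A recent two-direction reduction restores cubic cost, but has no a priori accuracy guarantee for general inputs. We show that this trade-off is unnecessary for Matérn kernels of smoothness $2<\nu\le3$, including Matérn-$5/2$. A randomized algorithm solves the full covariance system to relative error $\varepsilon$ in $\tilde O((dm^2+m^3)\log(1/\varepsilon))$ arithmetic operations and $\tilde O(dm+m^2)$ memory. The inputs and the dimension are arbitrary, and the observations may be noiseless. The geometry enters only through logarithms of the smallest and largest distances. At the same cost, one can select a single direction per gradient whose posterior at a given target is within expected KL divergence $\varepsilon$ of the full-gradient posterior. The proof rests on a Whitney-type extension theorem with no polynomial loss in the dimension.

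## 1 Introduction

A derivative GP with $m$ inputs in $d$ dimensions has a covariance matrix of order $m(d+1)$. Its structure permits exact inference in $O(dm^2+m^6)$ operations, by a Woodbury identity (de Roos et al., 2021) or by the gradient reduction TERA (Seung and Katzfuss, 2026a). The method LITE (Seung and Katzfuss, 2026b) keeps two directional derivatives per input and costs $O(dm^2+m^3)$, like a function-only GP. It is exact for compound-symmetric inputs. For other inputs, its error is characterized through quantities that require the full computation.

This leaves open whether full-gradient accuracy is available at function-only cost. We prove that it is, up to logarithmic factors, for the Matérn-$5/2$ kernel used in LITE's simulations and optimization experiments.

The obstacle is that a Matérn-$5/2$ process has a Hessian, which is never observed. Differences of nearby gradients measure Hessian-vector products, with an accuracy that depends on location, direction and scale. Symmetry of the Hessian makes these measurements nearly redundant. A single small simplex already produces order $m^2$ near-dependencies, too many to remove by a dense factorization of cubic cost. We show that they can be corrected two directions at a time, in $\tilde O(m)$ steps.

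The paper has three contributions.

- We prove that three inexpensive families of corrections detect every error in the full system (Theorem 1). The proof constructs compatible symmetric Hessians from gradient data and extends the resulting Taylor polynomials.
- We derive a nearly cubic solver for arbitrary inputs and right-hand sides (Theorem 2).
- We obtain any prescribed KL error with one direction per gradient (Corollary 1).

## 2 Related Work

De Roos et al. (2021) obtain cubic exact inference for a quadratic kernel. For stationary kernels they give an $O(dm^2)$ covariance-vector product, whose formula we use. After reducing the dimension to $m$, conjugate gradients with this product terminates in $O(m^5)$ operations. Standard convergence bounds for conjugate gradients and randomized coordinate descent (Leventhal and Lewis, 2010) are better under substantial noise. They deteriorate polynomially as the noise and the input separation decrease. Chen et al. (2025) give near-linear sparse Cholesky factorizations with derivative measurements, but their analysis fixes the dimension.

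Our iteration is a randomized subspace correction (Griebel and Oswald, 2012). Bounding the total error by a sum of local violations follows the approach of Kelner et al. (2013) to Laplacian systems. The analysis uses Whitney's (1934) compatibility conditions, in the pointwise form of Hajłasz (1996). Selecting unobserved derivatives is also central to Fefferman and Klartag (2009), where the dimension is fixed.

Extension by random partitions comes from Lee and Naor (2005). Our partitions are smoothed versions of the hash functions of Datar et al. (2004), used as kernel features in the manner of Rahimi and Recht (2007). We also use the sparse covers of Awerbuch and Peleg (1990).

## 3 Preliminaries

### 3.1 Derivative Gaussian Processes

We divide each coordinate by its lengthscale, so ARD kernels are included. Let $f$ be a centered Matérn process on $\mathbb R^d$ with covariance $\kappa(|x-x'|^2)$, where

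$$
\kappa(t)=\int_0^\infty e^{-st/2}\varrho(s)\,ds,\qquad \varrho(s)=\frac{\nu^\nu}{\Gamma(\nu)}s^{-\nu-1}e^{-\nu/s}.
$$

Fix $2<\nu\le3$ and put $\theta=\nu-2$. We observe $f(x_a)$ and $\nabla f(x_a)$ for $a=1,\dots,m$, with independent Gaussian noise of covariance $\sigma_y^2$ and $\sigma_g^2I$. We assume, for some $\Delta\ge2$, that

$$
\Delta^{-1}\le|x_a-x_b|\le\Delta\quad(a\ne b),\qquad \sigma_y\ge\min(\sigma_g,1)^{\nu/(\nu-1)}. \tag{1}
$$

The noise condition allows noiseless data, exact gradients with any value noise, and every case with $\sigma_y\ge\sigma_g$.

Put $L=\log(2md\Delta)$. Constants depend only on $\nu$, and the symbols $\lesssim$ and $\tilde O$ hide factors $CL^C$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Real arithmetic, Gaussian draws and evaluations of $\kappa,\kappa',\kappa''$ have unit cost.

Let $K$ be the covariance matrix of all observations. A coefficient array $z=(\alpha,Z)$ consists of $\alpha\in\mathbb R^m$ and a matrix $Z\in\mathbb R^{m\times d}$ with rows $z_a$. It acts on functions by

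$$
z(F)=\sum_a\alpha_aF(x_a)+z_a\cdot\nabla F(x_a).
$$

With $\gamma\sim\mathcal N(0,I_d)$, its squared norm $\|z\|_K^2=\langle z,Kz\rangle$ is

$$
\|z\|_K^2=\int_0^\infty \mathbb E\big|z(e^{\mathrm i\sqrt s\,\gamma\cdot x})\big|^2\varrho(s)\,ds+\sigma_y^2|\alpha|^2+\sigma_g^2\|Z\|_F^2. \tag{2}
$$

### 3.2 A Scalar Companion Process

Let $\varphi$ be the scalar GP with covariance $-2\kappa'(|x-x'|^2)$. Its mixing density is $s\varrho(s)$. Define

$$
N=[-2\kappa'(|x_a-x_b|^2)]_{a,b}+\sigma_g^2I,\qquad k(x)=[-2\kappa'(|x-x_a|^2)]_a.
$$

Write $Dk(x)\in\mathbb R^{m\times d}$ for the Jacobian of $k$. For an index set $S$, let $\Sigma_S(x)$ be the conditional covariance of $\nabla\varphi(x)$ given the values $\varphi(x_a)$, $a\in S$, observed with noise variance $\sigma_g^2$. This matrix decreases as $S$ grows, and it is at most $4\kappa''(0)I$.

**Lemma 1 (Basic estimates).** *There is a number $\lambda=c\,(m\Delta^4)^{-\nu}\le1$ with the following properties.*

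*(a) The noiseless parts of $K$ and $N$ are at least $\lambda I$. This uses only the lower bound on distances.*

*(b) For $|\delta|\ge\Delta^{-1}$, the following standard deviations satisfy*

$$
\begin{aligned}
\operatorname{sd}\big(\partial_u\varphi(x+\delta)-\partial_u\varphi(x)\big)&\lesssim|u||\delta|^\theta,\\
\operatorname{sd}\big(\varphi(x+\delta)-\varphi(x)-\partial_\delta\varphi(x)\big)&\lesssim|\delta|^{1+\theta},\\
\operatorname{sd}\big(f(x+\delta)-f(x)-\tfrac12[\partial_\delta f(x)+\partial_\delta f(x+\delta)]\big)&\lesssim|\delta|^\nu.
\end{aligned}
$$

*(c) If $\ell(F)=\sum_a\beta_aF(x_a)-\partial_vF(x)$, then*

$$
\operatorname{Var}\ell(\partial_uf)\lesssim|u|^2\big(\operatorname{Var}\ell(\varphi)+\lambda^2(|\beta|^2+|v|^2)\big).
$$

All proofs are given in the appendices.

## 4 Methods

We solve $Kw=y$ iteratively. Let $r=y-Kw$ be the current residual, and let $R\in\mathbb R^{m\times d}$ be its gradient part. The squared error is $\|w-K^{-1}y\|_K^2=\|r\|_{K^{-1}}^2$. An exact line search along $z$ lowers it by the square of

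$$
\operatorname{gain}(z)=|\langle z,r\rangle|/\|z\|_K,\qquad \operatorname{gain}(0)=0.
$$

### 4.1 Selecting the Corrections

**Scales and covers.** Let $h_i=2^{-i}$, and let $q\ge0$ be the first index with $h_q^{\nu-1}\le\max(\sigma_g,\sqrt\lambda)$. Then $q=O(L)$ and $h_q^{\nu-1}\ge\sqrt\lambda/4$. If $q\ge1$, we also have $\sigma_g\le4h_q^{\nu-1}$. By (1) and Lemma 1(a),

$$
\|z\|_K^2\ge h_q^{2\nu}|\alpha|^2+h_q^{2\nu-2}\|Z\|_F^2. \tag{3}
$$

Write $B(a,t)=\{b:|x_b-x_a|\le t\}$. For each level $i=0,\dots,q$, Appendix B constructs a family of index sets with three properties.

- Each set $S$ has a center $c\in S$ and lies in $B(c,O(Lh_i))$.
- Each index belongs to $O(L)$ sets.
- Each ball $B(a,12h_i)$ lies in a designated set $S(a,i)$.

We regard sets at different levels as distinct.

**Edge correction.** Let $\mathcal U$ be spanned by all value functionals and by the derivatives along $x_a-x_c$ at both $x_a$ and $x_c$. Here $a$ ranges over the members of every cover set, and $c$ is that set's center. This space has dimension $\tilde O(m)$. Put

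$$
\mu_{\rm edge}=\max_{z\in\mathcal U}\operatorname{gain}(z).
$$

**One-direction correction.** For $v\in\mathbb R^d$, take

$$
z=(0,\;N^{-1}Rv\,v^\top),\qquad\text{with score}\qquad \mu_{\rm one}=\|N^{-1/2}R\|. \tag{4}
$$

**Two-direction correction.** Fit the columns of $R$ separately with the scalar GP. The fitted vector field, its Jacobian and its antisymmetric part are

$$
G(x)=R^\top N^{-1}k(x),\qquad J(x)=R^\top N^{-1}Dk(x),\qquad A(x)=\tfrac12\big(J(x)-J(x)^\top\big).
$$

A gradient field would have $A=0$. A nonzero $u^\top Av$ is informative when the data determine both $Ju$ and $Jv$ accurately. We measure this accuracy by

$$
\Omega_{S,i}(x)=I+h_i^{-2\theta}\Sigma_S(x).
$$

For a level-$i$ set $S$ with center $c$, write $\Omega=\Omega_{S,i}(x_c)$ and $\beta_v=N^{-1}Dk(x_c)v$. Take

$$
z=\big(0,\;\tfrac12(\beta_vu^\top-\beta_uv^\top)\big),\qquad\text{with score}\qquad \mu_S=h_i^{-\theta}\|\Omega^{-1/2}A(x_c)\Omega^{-1/2}\|. \tag{5}
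$$

**Lemma 2 (The scores are attained).** *For each of (4) and (5), $O(L)$ steps of the power method produce, with probability at least $1/2$, a correction whose gain is $\gtrsim$ its score.*

**The algorithm.** Start from $w=0$ and repeat the following round.

1. Draw $a$ uniformly from $\{1,\dots,m\}$.
2. Compute the best edge correction, the correction (4), and the corrections (5) for $S(a,0),\dots,S(a,q)$.
3. Perform an exact line search along the candidate with the largest gain.

### 4.2 Approximation Error

The progress available when index $a$ is drawn is measured by

$$
\mu_a=\mu_{\rm edge}+\mu_{\rm one}+\max_{0\le i\le q}\mu_{S(a,i)}.
$$

**Theorem 1 (The corrections detect every error).** *Under (1), every residual satisfies*

$$
\|r\|_{K^{-1}}^2\lesssim\sum_{a=1}^m\mu_a^2.
$$

The proof has two parts. For a polynomial $P$ of degree at most two, put

$$
[P]_{b,h}=|P(x_b)|+h|\nabla P(x_b)|+h^2\|\nabla^2P\|.
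$$

Let $\rho_{ab}=\max(|x_a-x_b|,h_q)$. We call quadratics $P_1,\dots,P_m$ *compatible with bounds* $M_1,\dots,M_m$ if, for all $a,b$,

$$
[P_a]_{a,1}\le M_a,\qquad [P_a-P_b]_{b,\rho_{ab}}\le(M_a+M_b)\rho_{ab}^\nu. \tag{6}
$$

Their data vector is $\bar r=(P_a(x_a),\nabla P_a(x_a))_{a\le m}$.

**Proposition 1 (Selection of Hessians).** *There are compatible quadratics with bounds $M_a\lesssim\mu_a$ such that every value entry of $r-\bar r$ has magnitude at most $\sigma_y\mu_{\rm edge}$, and every gradient block has norm at most $\sigma_g\mu_{\rm one}$.*

Discarding the antisymmetric part of $J$ would spoil the fit to nearby gradients. The construction instead removes it, scale by scale, along the directions that the data determine least accurately.

**Proposition 2 (Extension).** *Any compatible quadratics satisfy $\|\bar r\|_{K^{-1}}^2\lesssim\sum_aM_a^2$.*

A classical Whitney decomposition has overlap exponential in $d$. We use smooth random partitions with bounded expected overlap, whose covariance is again a mixture of Gaussian kernels.

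### 4.3 Prediction and Computational Complexity

By Theorem 1, a round removes a fraction $\gtrsim1/m$ of the squared error in expectation. A round costs $\tilde O(dm+m^2)$, because the residual matrix $R$ is never formed.

**Theorem 2 (Nearly cubic inference).** *Let $2<\nu\le3$ and assume (1). For every $y\in\mathbb R^{m(d+1)}$ and $0<\varepsilon<1/2$, the algorithm returns $w$ satisfying*

$$
\|w-K^{-1}y\|_K\le\varepsilon\|K^{-1}y\|_K
$$

*with probability at least $1-\varepsilon$. It uses $\tilde O((dm^2+m^3)\log(1/\varepsilon))$ operations and $\tilde O(dm+m^2)$ memory.*

When $y$ is the observed data, Cauchy–Schwarz shows that $w$ gives the posterior mean to within $\varepsilon\|y\|_{K^{-1}}$ at every point of $\mathbb R^d$. Taking $y$ to be a target's covariance vector gives a gradient reduction.

**Corollary 1 (One direction per gradient).** *Let $x_\star$ be at distance at least $\Delta^{-1}$ from every input. At the cost in Theorem 2, and without using the observations, one can compute one direction at each input such that, with probability at least $1-\varepsilon$,*

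$$
\mathbb E\,D_{\rm KL}(p^F\|p^R)\le\varepsilon.
$$

*Here $p^F$ is the posterior of $f(x_\star)$ given all observations. The posterior $p^R$ conditions on the values and the $m$ selected directional derivatives. The expectation is over the observations.*

**Table 1.** Cost of one conditional for $m\le d$, using classical matrix multiplication.

| Method | Time | Accuracy |
|---|---|---|
| Dense factorization | $O(m^3d^3)$ | Exact |
| Woodbury, TERA | $O(dm^2+m^6)$ | Exact |
| Conjugate gradients to termination | $O(dm^2+m^5)$ | Exact |
| LITE | $O(dm^2+m^3)$ | Exact under compound symmetry |
| Theorem 2 | $\tilde O((dm^2+m^3)\log\frac1\varepsilon)$ | Error $\varepsilon$ for arbitrary inputs |

## 5 Conclusions

For Matérn-$5/2$ processes, conditioning on full gradients costs no more than dense function-only conditioning, up to logarithmic factors. This holds for a Vecchia conditioning set or for an entire dataset, and it requires no nugget.

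The result is an arithmetic complexity bound. The logarithmic factors are not optimized, and we have not studied rounding errors or practical performance. The proof uses quadratic Taylor polynomials, so it does not cover $\nu>3$ or the squared exponential kernel. Condition (1) also excludes exact values combined with noisy gradients.

# Appendix

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

(a) Consider the value-gradient covariance matrix of the kernel $e^{-s|x-x'|^2/2}$, for $s\ge1$. Its diagonal blocks are at least $I$. Its off-diagonal blocks have norm at most $Cse^{-s/(4\Delta^2)}\le C'\Delta^4/s$. The matrix is therefore at least $I/2$ when $s\ge s_0=C''m\Delta^4$. Integrating over $[s_0,2s_0]$ against $\varrho$ proves the claim for $K$. Integrating its value block against $s\varrho(s)$ proves the claim for $N$.

(b) By the spectral formula underlying (2), the first and third variances are at most

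$$
C|u|^2\int s^2\min(s|\delta|^2,1)\varrho(s)\,ds
\qquad\text{and}\qquad
C\int\min(s^3|\delta|^6,s|\delta|^2)\varrho(s)\,ds.
$$

The latter uses $|e^{\mathrm it}-1-\frac{\mathrm it}2(1+e^{\mathrm it})|\le C\min(|t|^3,|t|)$. Splitting at $s=|\delta|^{-2}$ gives $C|u|^2|\delta|^{2\theta}$ and $C|\delta|^{2\nu}$ for every $\delta$, with an extra factor $\log(2+1/|\delta|)$ when $\nu=3$. The second estimate follows by integrating the first along the segment.

(c) Let $|u|=1$, and put $\hat\ell=\ell(e^{\mathrm i\sqrt s\gamma\cdot x})$. Then

$$
\operatorname{Var}\ell(\partial_uf)=\int\mathbb E\big[(\gamma\cdot u)^2|\hat\ell|^2\big]s\varrho(s)\,ds.
$$

The event $(\gamma\cdot u)^2\le t$ contributes at most $t\operatorname{Var}\ell(\varphi)$. On its complement, use $|\hat\ell|\le\sqrt m|\beta|+\sqrt s|\gamma\cdot v|$ and $\int s^2\varrho<\infty$. Cauchy–Schwarz bounds that contribution by $Ce^{-t/4}(m|\beta|^2+|v|^2)$. Take $t$ to be a large multiple of $L$. ∎

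### A.2 Proof of Lemma 2

For (4), let $|v|=1$ and $\beta=N^{-1}Rv$. Then $\langle z,r\rangle=\beta^\top N\beta$. Lemma 1(a,c) gives $\|z\|_K^2\lesssim\beta^\top N\beta$. Hence

$$
\operatorname{gain}(z)^2\gtrsim v^\top R^\top N^{-1}Rv.
$$

For (5), we have $\langle z,r\rangle=u^\top A(x_c)v$. Put $\ell_v(F)=\sum_a(\beta_v)_aF(x_a)-\partial_vF(x_c)$. The mixed mean-square derivatives of $f$ commute, so

$$
2z(f)=\ell_v(\partial_uf)-\ell_u(\partial_vf).
$$

The vector $\beta_v$ contains the kriging weights for $\partial_v\varphi(x_c)$. Therefore

$$
\operatorname{Var}\ell_v(\varphi)+\sigma_g^2|\beta_v|^2=v^\top\Sigma_{\{1,\dots,m\}}(x_c)v\le h_i^{2\theta}\|v\|_\Omega^2,
$$

and $\lambda|\beta_v|^2\le\beta_v^\top N\beta_v\le C|v|^2$. Since $\lambda\le16h_i^{2\theta}$ and $\Omega\succeq I$, Lemma 1(c) yields

$$
\|z\|_K\lesssim h_i^\theta\|u\|_\Omega\|v\|_\Omega.
$$

It remains to approximate two largest eigenvalues within a constant factor. For (4), iterate $v\leftarrow R^\top N^{-1}Rv$. For (5), iterate $v\leftarrow\Omega^{-1}A^\top\Omega^{-1}Av$ and finally set $u=\Omega^{-1}Av$. These operators are positive semidefinite in the Euclidean and the $\Omega$ inner product, respectively.

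Start from a standard Gaussian vector. The condition number of $\Omega$ is $e^{O(L)}$. So, with probability at least $1/2$, the initial component along a top eigenvector has relative size $e^{-O(L)}$. After $O(L)$ iterations, the Rayleigh quotient is at least half the top eigenvalue. ∎

### A.3 Proof of Proposition 1

**Step 1: gradients.** For a unit vector $u$, the function $u\cdot G$ has norm at most $\mu_{\rm one}$ in the reproducing kernel Hilbert space (RKHS) of $\varphi$. Write $G_a,J_a,A_a$ for values at $x_a$, and let $\delta=x_b-x_a$. Cauchy–Schwarz and Lemma 1(b) give

$$
|G_a|+\|J_a\|\lesssim\mu_{\rm one},\qquad
\|J_a-J_b\|\lesssim\mu_{\rm one}|\delta|^\theta,\qquad
|G_b-G_a-J_a\delta|\lesssim\mu_{\rm one}|\delta|^{1+\theta}. \tag{7}
$$

The vectors $R_a-G_a$ are the rows of $\sigma_g^2N^{-1}R$. Thus $|R_a-G_a|\le\sigma_g\mu_{\rm one}$.

**Step 2: values.** Choose $z^0\in\mathcal U$ such that $Kz^0-r$ is orthogonal to $\mathcal U$. Then $\|z^0\|_K=\mu_{\rm edge}$. The function $f_0(x)=\operatorname{Cov}(f(x),z^0(f))$ has norm at most $\mu_{\rm edge}$ in the RKHS of $f$.

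The value entries of $Kz^0$ differ from $f_0(x_a)$ by at most $\sigma_y\mu_{\rm edge}$. Its gradient blocks differ from $\nabla f_0(x_a)$ by at most $\sigma_g\mu_{\rm edge}$. In particular, $f_0(x_a)$ approximates the value entry of $r$ as required.

If $a$ belongs to a cover set with center $c$, then $Kz^0$ and $r$ have the same components along $x_a-x_c$ at both endpoints. Lemma 1(b) and Step 1 therefore give, when $q\ge1$,

$$
\big|f_0(x_a)-f_0(x_c)-\tfrac12(x_a-x_c)\cdot(G_a+G_c)\big|\lesssim(\mu_{\rm edge}+\mu_{\rm one})\rho_{ac}^\nu. \tag{8}
$$

**Step 3: Hessians.** Set $T_0(a)=I$ and $T_{q+1}(a)=0$. For $1\le j\le q$, define

$$
T_j(a)=\frac1{4h_j}\int_{4h_j}^{8h_j}\Omega_{B(a,t),j}(x_a)^{-1}\,dt.
$$

These symmetric matrices lie between $0$ and $I$. Put $U_i=T_i+T_{i+1}$ and $V_i=T_i-T_{i+1}$, and let

$$
E_a=\sum_{i=0}^qU_i(a)A_aV_i(a),\qquad H_a=J_a-E_a.
$$

The sum is a smoothed form of triangular truncation. Since $A_a$ is antisymmetric,

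$$
E_a-E_a^\top=2\sum_{i=0}^q\big(T_iA_aT_i-T_{i+1}A_aT_{i+1}\big)=2A_a.
$$

Hence $H_a$ is symmetric. We take

$$
P_a(x)=f_0(x_a)+G_a\cdot(x-x_a)+\tfrac12(x-x_a)^\top H_a(x-x_a).
$$

**Step 4: four estimates.** Fix $a$ and $0\le i\le q$. Let $\|\cdot\|_*$ be the norm with Gram matrix $\Omega_*=\Omega_{B(a,12h_i),i}(x_a)$. For $j\in\{i,i+1\}$, we claim that

$$
|u^\top A_av|\lesssim\mu_ah_i^\theta\|u\|_*\|v\|_*, \tag{9}
$$

$$
\|T_j(a)u\|_*\lesssim|u|. \tag{10}
$$

Suppose in addition that $i<l\le q$ and that $\delta=x_b-x_a$ satisfies $|\delta|\le4h_l$. We then claim that

$$
\|(I-T_j(a))\delta\|_*\lesssim h_i^{-\theta}h_l^{1+\theta}, \tag{11}
$$

$$
\|(T_j(a)-T_j(b))u\|_*\lesssim(h_l/h_i)^\theta|u|. \tag{12}
$$

Conditional standard deviation is a seminorm bounded by unconditional standard deviation. So Lemma 1(b) gives, for any set $S$ and any inputs $x_a,x_c$,

$$
\Big|\sqrt{u^\top\Sigma_S(x_a)u}-\sqrt{u^\top\Sigma_S(x_c)u}\Big|\lesssim|x_a-x_c|^\theta|u|. \tag{13}
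$$

Apply this to $S=S(a,i)$ and its center. Because $S\supseteq B(a,12h_i)$, the norm used in (5) satisfies $\|u\|_\Omega\lesssim\|u\|_*$. Also, $\|A_a-A_c\|\lesssim\mu_{\rm one}h_i^\theta$ by (7). This proves (9).

The remaining claims are immediate for $j=0$, and (10) is immediate for $j=q+1$. For other $j$, an integrand of $T_j(a)$ has the form $T=(I+W)^{-1}$, where $W=h_j^{-2\theta}\Sigma_{B(a,t)}(x_a)$ and $\Omega_*\preceq I+W$. The inequality $T(I+W)T\preceq I$ proves (10).

Similarly, $(I-T)(I+W)(I-T)\preceq W$. Both $a$ and $b$ belong to $B(a,t)$. Predicting $\partial_\delta\varphi(x_a)$ by the difference of their observations gives

$$
\delta^\top\Sigma_{B(a,t)}(x_a)\delta\lesssim|\delta|^{2+2\theta}+\sigma_g^2\lesssim h_l^{2+2\theta}.
$$

This proves (11).

For (12), first move the center of the balls from $a$ to $b$, keeping the evaluation point $x_a$. The function $\Theta(t)=\Omega_{B(a,t),j}(x_a)^{-1}$ is increasing, and $0\preceq\Theta(t)\preceq\Omega_*^{-1}$ for $0\le t\le12h_j$. Inclusion of balls gives

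$$
\Theta(t-|\delta|)\preceq\Omega_{B(b,t),j}(x_a)^{-1}\preceq\Theta(t+|\delta|).
$$

After averaging over $t$, the change lies between $\pm(|\delta|/4h_j)\Omega_*^{-1}$.

Next move the evaluation point to $x_b$. By (13), the old and new Gram matrices are within a factor $(1+\eta)^2$ of each other, where $\eta\lesssim(h_l/h_i)^\theta$. The same holds for their inverses. Combining the two changes gives

$$
\big\|\Omega_*^{1/2}(T_j(a)-T_j(b))\Omega_*^{1/2}\big\|\lesssim(h_l/h_i)^\theta.
$$

Since $\Omega_*\succeq I$, (12) follows.

**Step 5: compatibility of derivatives.** By (9) and (10), the $i$th term of $E_a$ has norm $\lesssim\mu_ah_i^\theta$. Thus $[P_a]_{a,1}\lesssim\mu_a$. This bound and (7) imply (6), and also (14) below, whenever $q=0$ or $|\delta|>2$.

Otherwise, let $l\in\{1,\dots,q\}$ be the largest index with $|\delta|\le4h_l$. Then $h_l\le\rho_{ab}\le4h_l$.

For $i<l$, write $V_i=(I-T_{i+1})-(I-T_i)$. Estimates (9)–(11) give $|U_i(a)A_aV_i(a)\delta|\lesssim\mu_ah_l^{1+\theta}$. For $i\ge l$, the same bound follows from the norm of the term. Summing over $i$ and using (7),

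$$
|G_b-\nabla P_a(x_b)|\lesssim\mu_a\rho_{ab}^{1+\theta}. \tag{14}
$$

For $i<l$, the difference of the $i$th terms of $E_a$ and $E_b$ is

$$
(U_i(a)-U_i(b))A_aV_i(a)+U_i(b)A_a(V_i(a)-V_i(b))+U_i(b)(A_a-A_b)V_i(b).
$$

By (10) and (12), $\|U_i(b)u\|_*\lesssim|u|$. Estimates (9), (10) and (12) then bound the first two summands by $\lesssim\mu_ah_l^\theta$. Estimate (7) does the same for the third. For $i\ge l$, bound the terms of $E_a$ and $E_b$ separately. We obtain

$$
\|H_a-H_b\|\lesssim(\mu_a+\mu_b)\rho_{ab}^\theta. \tag{15}
$$

**Step 6: compatibility of values.** The set $S(a,l)$ contains $a$ and $b$. Let $c$ be its center. For $p\in\{a,b,c\}$, put $e_p=f_0(x_p)-P_a(x_p)$.

Estimate (14) holds for all pairs, so $|G_p-\nabla P_a(x_p)|\lesssim\mu_ah_l^{1+\theta}$ at these three points. The trapezoid expression in (8) vanishes on quadratics. Subtracting it for $P_a$ gives

$$
|e_a-e_c|+|e_b-e_c|\lesssim\mu_ah_l^\nu.
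$$

Since $e_a=0$, we have $|e_b|\lesssim\mu_a\rho_{ab}^\nu$. Together with (14) and (15), this proves (6). ∎

### A.4 Proof of Proposition 2

Fix a coefficient array $z$, and put $M^2=\sum_aM_a^2$. We must show that $|\langle z,\bar r\rangle|\lesssim M\|z\|_K$. Let $n=\lceil C_1L\rceil$, with $C_1$ sufficiently large.

**Step 1: a local bound for quadratics.** Let $h_q\le h\le1$, and let $\zeta$ be a coefficient array supported on a set $O\subseteq B(c,4h)$ that contains $c$. Define

$$
\mathcal E_h(\zeta)=\int_{\mathbb R}(1+|\xi|)^{-8}\,\mathbb E\big|\zeta(e^{\mathrm i\xi\gamma\cdot x/h})\big|^2\,d\xi.
$$

We claim that every quadratic $P$ satisfies

$$
|\zeta(P)|\lesssim|O|^{1/2}[P]_{c,h}\big(\mathcal E_h(\zeta)^{1/2}+\lambda|\zeta|/m\big). \tag{16}
$$

Let $\Pi$ be the orthogonal projection onto the span of $\{x_a-x_c:a\in O\}$. In the expansion of $P$ at $x_c$, replace the Hessian $H$ by $H'=H-(I-\Pi)H(I-\Pi)$. This preserves all values and gradients on $O$, and $\|H'\|_F\le2|O|^{1/2}\|H\|$.

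With $t(x)=\gamma\cdot(x-x_c)/h$, the modified polynomial equals

$$
\mathbb E\Big[P(x_c)+h\,(\gamma\cdot\nabla P(x_c))\,t(x)+\tfrac{h^2}4(\gamma^\top H'\gamma-\operatorname{tr}H')\,t(x)^2\Big].
$$

Each of the three coefficients has root mean square at most $C|O|^{1/2}[P]_{c,h}$. By Cauchy–Schwarz, it suffices to bound the root mean square of $\zeta(t^p)$ for $p=0,1,2$.

Fix a smooth compactly supported function $\eta$ equal to one on $[-1,1]$, and put $\tau_p(t)=t^p\eta(t/n)$. The variables $\zeta(t^p)$ and $\zeta(\tau_p(t))$ agree outside an event of probability at most $2me^{-n^2/32}$. Their difference has fourth moment at most $(C\sqrt m|\zeta|/h)^4$. Its root mean square is therefore at most $\lambda|\zeta|/m$.

Finally, $|\hat\tau_p(\xi)|\le Cn^3(1+|\xi|)^{-8}$. Fourier inversion and Cauchy–Schwarz give $\mathbb E|\zeta(\tau_p(t))|^2\lesssim\mathcal E_h(\zeta)$, since the center $x_c$ contributes only a phase. This proves (16).

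**Step 2: smooth random partitions.** Let $\psi$ be the convolution of $\mathbf 1_{[0,1]}$ with a fixed smooth probability density, rescaled to have support in $[0,1/n]$. Its integer translates sum to one, and its support lies in $[0,1+1/n]$. Moreover,

$$
|\psi'|\le Cn,\qquad \int\psi^2\le1,\qquad |\hat\psi(\xi)|\le\min\big(1,C(n/|\xi|)^4\big).
$$

Independently for each level $i$, draw $\gamma_{i1},\dots,\gamma_{in}\sim\mathcal N(0,I_d)$ and uniform shifts $u_{i1},\dots,u_{in}\in[0,1]$. The functions

$$
\chi_{ij}(x)=\prod_{p=1}^n\psi(\gamma_{ip}\cdot x/h_i+u_{ip}-j_p),\qquad j\in\mathbb Z^n,
$$

form a locally finite partition of unity. At level $-1$, use the single function $1$.

A given input lies in at most $(1+1/n)^n\le e$ supports on average. Two inputs more than $4h_i$ apart share a support with probability at most $2^{-n}$, because all $n$ projections of their difference would have to be at most $2h_i$ in magnitude.

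For $i=0,\dots,q$, define the localized arrays $\zeta_{ijj'}(F)=z(\chi_{ij}\chi_{i-1,j'}F)$. Let $O_{ijj'}$ be the set of inputs lying in both supports. Then

$$
\mathbb E\sum_{j,j'}\sum_{a\in O_{ijj'}}M_a^2\le e^2M^2. \tag{17}
$$

**Step 3: comparison with the Matérn covariance.** We claim that

$$
\mathbb E\sum_{j,j'}\mathcal E_{h_i}(\zeta_{ijj'})\lesssim h_i^{-2\nu}\|z\|_K^2. \tag{18}
$$

Summing over lattice indices and averaging over shifts amounts to integrating over all translations. By Plancherel's theorem, the left side is the integral of $\mathbb E|z(e^{\mathrm i\omega\cdot x})|^2$, where

$$
\omega=h_i^{-1}\Big(\xi_0\gamma+\sum_p\xi_p\gamma_{ip}+\tfrac12\sum_p\xi_p'\gamma_{i-1,p}\Big).
$$

Here $\xi_0$ has weight $(1+|\xi_0|)^{-8}$, and each other frequency has weight $|\hat\psi|^2/2\pi$. Every weight has total mass at most one. The primed terms are absent when $i=0$.

For fixed frequencies, $\omega\sim\mathcal N(0,sI_d)$, where

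$$
t:=sh_i^2=\xi_0^2+\sum_p\xi_p^2+\tfrac14\sum_p\xi_p'^2.
$$

By the decay of the weights, each of these at most $2n+1$ summands has density $\lesssim t^{-\nu-1}$ at every $t>0$. If their sum equals $t$, one of them is at least $t/(2n+1)$. Hence the sum also has density $\lesssim t^{-\nu-1}$.

It follows that $s$ has density $\lesssim h_i^{-2\nu}s^{-\nu-1}$, which is $\lesssim h_i^{-2\nu}\varrho(s)$ for $s\ge1$. By (2), this range satisfies (18).

If $s<1$, then $|\xi_p|<1$ for all $p$, so this range has mass at most $\pi^{-n}$. Its integrand is at most $2m|z|^2$. Its contribution is therefore at most $\lambda|z|^2\le\|z\|_K^2$. This proves (18).

**Step 4: fixing the partitions.** By Markov's inequality and a union bound over the $O(L)$ levels, there is a realization with the following properties at every level.

- The sums in (17) and (18) obey their bounds without expectations, up to a factor $O(L)$.
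- Inputs in a common level-$i$ support are at most $4h_i$ apart.
- $|z_a\cdot\gamma_{ip}|\le n|z_a|$ for all $a,p$.

Fix this realization. It may depend on $z$. The last property implies

$$
\sum_j|z_a\cdot\nabla\chi_{ij}(x_a)|\lesssim|z_a|/h_i,\qquad \sum_{j,j'}|\zeta_{ijj'}|\lesssim\sqrt m\,|z|/h_i. \tag{19}
$$

**Step 5: telescoping.** If the support of $\chi_{ij}$ contains an input, choose one with the smallest $M_a$ and put $Q_{ij}=P_a$. Otherwise, and at level $-1$, put $Q_{ij}=0$. With $F_i=\sum_j\chi_{ij}Q_{ij}$,

$$
z(F_i-F_{i-1})=\sum_{j,j'}\zeta_{ijj'}(Q_{ij}-Q_{i-1,j'}).
$$

Consider a term with $O=O_{ijj'}$ nonempty, and let $c\in O$ minimize $M_c$. Both chosen inputs are within $8h_i$ of $x_c$, and their bounds are at most $M_c$. Comparing each of their polynomials with $P_c$ through (6) gives

$$
|O|^{1/2}[Q_{ij}-Q_{i-1,j'}]_{c,h_i}\lesssim|O|^{1/2}M_ch_i^\nu\le h_i^\nu\Big(\sum_{a\in O}M_a^2\Big)^{1/2}.
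$$

For $i=0$, this also uses $[P_c]_{c,1}\le M_c$. Now apply (16), Cauchy–Schwarz over $(j,j')$, and Step 4:

$$
|z(F_i-F_{i-1})|\lesssim h_i^\nu M\big(h_i^{-\nu}\|z\|_K+\lambda|z|/h_i\big)\lesssim M\|z\|_K.
$$

Summing over the levels gives $|z(F_q)|\lesssim M\|z\|_K$.

Finally, $F_q-P_a=\sum_j\chi_{qj}(Q_{qj}-P_a)$. Every term whose support contains $x_a$ has $[Q_{qj}-P_a]_{a,h_q}\lesssim M_ah_q^\nu$. By (19) and (3),

$$
|z(F_q)-\langle z,\bar r\rangle|\lesssim\sum_aM_a\big(h_q^\nu|\alpha_a|+h_q^{\nu-1}|z_a|\big)\lesssim M\|z\|_K.
$$

This proves the proposition. ∎

### A.5 Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** Take the quadratics from Proposition 1. For every $z$,

$$
|\langle z,r-\bar r\rangle|\le\sqrt m\,\big(\mu_{\rm edge}\sigma_y|\alpha|+\mu_{\rm one}\sigma_g\|Z\|_F\big)\le\Big(\sum_a\mu_a^2\Big)^{1/2}\|z\|_K.
$$

Proposition 2 bounds $\|\bar r\|_{K^{-1}}$, and the triangle inequality finishes the proof. ∎

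**Theorem 2.** Condition on the current residual and the sampled index $a$. Consider the candidate corresponding to the largest of the three terms in $\mu_a$. The edge correction attains its score exactly, and Lemma 2 covers the other cases. So this candidate has gain $\gtrsim\mu_a$ with probability at least $1/2$. Averaging over $a$ and applying Theorem 1,

$$
\mathbb E\|r_{\rm new}\|_{K^{-1}}^2\le\Big(1-\frac1{CmL^C}\Big)\|r\|_{K^{-1}}^2.
$$

After $\tilde O(m\log(1/\varepsilon))$ rounds, the expected squared error is at most $\varepsilon^3\|K^{-1}y\|_K^2$. Markov's inequality gives the accuracy claim. Appendix B gives the costs. ∎

**Corollary 1.** Let $y$ be the covariance between the observations and $f(x_\star)$, so that $\|K^{-1}y\|_K\le1$. Apply Theorem 2 with tolerance $\varepsilon'$, and use the gradient blocks of $w$ as the directions.

Let $V^F$ and $V^R$ be the full and reduced posterior variances. The linear predictor with weights $w$ uses only retained observations. Hence

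$$
V^R\le V^F+\|w-K^{-1}y\|_K^2\le V^F+\varepsilon'^2.
$$

Lemma 1(a), applied to the $m+1$ points including $x_\star$, gives $V^F\ge2^{-\nu}\lambda$.

The two posterior means have mean squared difference $V^R-V^F$. So, as in Seung and Katzfuss (2026b), the expected KL divergence equals $\frac12\log(V^R/V^F)$. This is at most $4\varepsilon'^2/\lambda$. Take $\varepsilon'=\varepsilon\lambda/2$. ∎

## B Construction of the Covers and Corrections

**Covers.** We use the ball-growing construction of Awerbuch and Peleg (1990). Fix a level and put $t=12h_i$. At the start of a phase, activate every index that has no designated set.

Choose an active index $c$. Find the smallest integer $p\ge0$ for which $B(c,2t(p+1))$ contains at most twice as many active indices as $B(c,2tp)$. Then $p\le\log_2m$. Let $S$ be the union of the balls $B(a,t)$ over active $a\in B(c,2tp)$, and designate $S$ for those indices. Deactivate all of $B(c,2t(p+1))$, and repeat until no index is active.

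Sets created in one phase are disjoint, and each phase serves at least half of the remaining indices. There are therefore $O(L)$ phases. Given the pairwise distances, all levels together take $\tilde O(m^2)$ operations.

**Preprocessing.** Let $X\in\mathbb R^{m\times d}$ have rows $x_a$. Compute $XX^\top$, the kernel values, and a factorization of $N$.

Each covariance between two generators of $\mathcal U$ can be computed from these quantities in constant time. Pivoted Cholesky factorization selects a basis of $\mathcal U$ and factors its covariance in $\tilde O(m^3)$ operations.

For a level-$i$ set $S$ with center $c$, let $D$ consist of the rows of $Dk(x_c)$ indexed by $S$. Let $N_S$ be the corresponding principal submatrix of $N$, and put $\tau=h_i^{2\theta}+4\kappa''(0)$. The Woodbury identity gives

$$
\Omega_{S,i}(x_c)^{-1}=\frac{h_i^{2\theta}}\tau\Big[I+D^\top(\tau N_S-DD^\top)^{-1}D\Big].
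$$

The rows of $D$ are multiples of $x_c-x_a$, so $D$ need not be stored, and $DD^\top$ is obtained from $XX^\top$. Since $\sum_S|S|=\tilde O(m)$, factoring all the inner matrices takes $\tilde O(m^3)$ operations and $\tilde O(m^2)$ memory.

**Implicit residuals.** Maintain $w=(\alpha,Z)$ together with $ZX^\top$. This supplies every $s_{ab}=(x_a-x_b)\cdot z_b$. Write $\kappa_{ab}=\kappa(|x_a-x_b|^2)$, and similarly for its derivatives. The value entries of $Kw$ are

$$
\sum_b\big(\kappa_{ab}\alpha_b-2\kappa'_{ab}s_{ab}\big)+\sigma_y^2\alpha_a.
$$

Its gradient part is

$$
NZ+\big(\operatorname{diag}(W\mathbf 1)-W\big)X,\qquad W_{ab}=2\kappa'_{ab}\alpha_b-4\kappa''_{ab}s_{ab}. \tag{20}
$$

The matrix $W$ is formed in $O(m^2)$ operations. By (20), a product $Rv$ or $R^\top\beta$ costs $O(dm+m^2)$. The same is then true of a product with $A(x_c)$, and of each power iteration in Lemma 2.

An edge entry $R_a\cdot(x_a-x_c)$ or $R_c\cdot(x_a-x_c)$ costs $O(d+m)$, using $ZX^\top$ and $XX^\top$. Thus the entire edge correction and its gain cost $\tilde O(dm+m^2)$.

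**Line searches and updates.** The gradient coefficients in (4) and (5) have rank at most two. Their product with $X^\top$ costs $O(dm+m^2)$. Their $K$-norm has the same cost, by applying (20) to the correction and contracting with its rank-one factors.

The gradient coefficients of an edge correction have the form $\Lambda X$, where $\Lambda$ has $\tilde O(m)$ nonzero entries. Computing $\Lambda X$ and $\Lambda XX^\top$ costs $\tilde O(dm+m^2)$.

Preprocessing therefore takes $\tilde O(dm^2+m^3)$ operations. Each round takes $\tilde O(dm+m^2)$ operations, and the total memory is $\tilde O(dm+m^2)$, as asserted in Theorem 2.
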